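# Online Portfolio Selection with Commissions: Fast Algorithms and a Memory Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online portfolio selection with $d$ assets and $T$ rounds when trades carry a proportional commission $c\le 1/10$. Blum and Kalai showed that regret $O(d\ln T)$ remains achievable, by an algorithm that takes $T^{O(d)}$ time. Without commissions, logarithmic regret is now achievable with per-round time and space polynomial in $d$ and $\ln T$. We ask whether the same holds with commissions, and show that the answer depends on the rate charged to the comparator.

If the comparator pays $(1+\varepsilon)c$, for any fixed $\varepsilon>0$, the answer is yes. A deterministic black-box reduction to the commission-free problem gives regret $O(d\ln(dT))$ for arbitrary returns.

If the comparator pays exactly $c$, the same reduction has per-round cost polylogarithmic in $T$ for every fixed $d$. For growing $d$ the answer is no, however small $c>0$ is. With bounded returns and $T^\beta$ bits of memory, $0<\beta<1$, the minimax regret is $O(d\ln T)$ when $d=o(\ln T)$, and it is $T^{1-\beta+o(1)}$ when $\ln T\ll d\le T^{o(1)}$. The lower bound is unconditional.

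## 1 Introduction

In online portfolio selection, a learner divides its wealth among $d$ assets according to a vector $p_t$ in the simplex $\Delta_d$, and then observes a return vector $r_t\in\mathbb R^d_{\ge0}$. After $T$ rounds, its log-wealth is compared with that of the best constant rebalanced portfolio (CRP), a strategy that trades back to the same proportions $u\in\Delta_d$ after every round. The difference is the regret. Cover's universal portfolio [2] keeps it at $O(d\ln T)$.

Much work has gone into making this guarantee affordable. Kalai and Vempala [13] gave a polynomial-time implementation, and [15, 10] gave faster algorithms that still store the whole history. Mhammedi and Rakhlin [16] and Zimmert, Agarwal and Kale [23] obtained polylogarithmic regret with per-round time and space $\mathrm{poly}(d,\ln T)$. Recently, Jouanne, Santoni and Scullin [11] obtained regret $O(d\ln(dT))$ at a per-round cost of $\mathrm{poly}(d)$.

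These algorithms assume that trading is free, although a CRP owes its advantage over holding the assets entirely to trading. Blum and Kalai [1], answering a question of Cover, showed that regret $O(d\ln T)$ is still possible when the learner and the CRP both pay a proportional commission $c$. Their algorithm averages over all CRPs, which takes $T^{O(d)}$ time on a grid. The fast methods do not apply, because the log-wealth of a CRP is no longer concave in $u$.

Practical methods often add a penalty on $\|p_{t+1}-p_t\|_1$ (see [4] and the survey [14]). Such a penalty omits the cost of trading back after prices move, so a CRP pays nothing under it. To our knowledge, no polynomial-time algorithm with logarithmic regret has been published for the Blum–Kalai model, even against a CRP that pays a constant multiple of the learner's rate.

| Algorithm | Learner, CRP pay | Regret | Time per round | Space |
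|---|---|---|---|---|
| [16] | $0,\ 0$ | $d^2\ln^5T$ | $P$ | $P$ |
| [11] | $0,\ 0$ | $d\ln(dT)$ | $\mathrm{poly}(d)$ | $\mathrm{poly}(d)$ |
| [1] | $c,\ c$ | $d\ln T$ | $T^{O(d)}$ | $dT$ |
| **Cor. 6(I)** | $c,\ (1+\varepsilon)c$ | $d\ln(dT)$ | $d^{O(\ln(2/\varepsilon))}P$ | same as time |
| **Cor. 6(II)** | $c,\ c$ | $d\ln(dT)$ | $\binom{d+\lceil\log_2T\rceil}{d}P$ | same as time |
| **Thm. 9** (lower bound, $d\gg\ln T$) | $c,\ c$ | $T^{1-o(1)}/S$ | unrestricted | $S$ bits |

*Table 1: Summary of results. Here $P$ denotes a fixed polynomial in $d$ and $\ln T$.*

**Contributions.** We take up the question of [16], logarithmic regret at a per-round cost that barely depends on the horizon, in the presence of commissions.

Our first result reduces the problem to the commission-free one (Theorem 5). For any $n\ge1$, we combine at most $2(n+1)d^n$ copies of a commission-free algorithm with regret $R$. The combined learner pays commission $c$ and has regret $4R+O(d\ln(n+1))$ against every CRP that pays
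$$c_n:=c+7n(2c)^n .$$
For example, $c=0.1\%$ gives $c_3<0.10002\%$. No assumption is made on the returns. A constant $n$ gives a polynomial-time algorithm against the rate $(1+\varepsilon)c$. Taking $n=\lceil\log_2T\rceil$ gives regret $O(d\ln(dT))$ against the exact rate $c$. The per-round cost is then quasi-polynomial in general, and polylogarithmic in $T$ for fixed $d$.

Our second result shows that the slack $\varepsilon$ cannot be removed (Theorem 9). For every $c,\gamma>0$, already with $O(\ln T)$ assets, a learner with $S$ bits of memory has regret $\Omega(T^{1-\gamma}/S)-3$ against the exact rate. Polylogarithmic regret thus requires about as much memory as storing the history. The returns in the construction lie in $[1-4c,1+4c]$, so the obstacle is unrelated to unbounded gradients. Theorem 10 gives matching upper bounds and places the transition at $d\asymp\ln T$.

We have not optimized constants or the degrees of polynomials. Our lower bound concerns memory only.

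**Outline.** Section 2 defines the model. Section 3 explains the difficulties and the main ideas. Section 4 presents the algorithm, and Section 5 the memory bounds. All proofs are in the appendices.

## 2 Preliminaries

Throughout, $d,T\ge2$ and $0<c\le1/10$ are known to the learner. Products, quotients, exponentials, logarithms and positive parts of vectors are taken coordinatewise. Return vectors are non-negative and non-zero.

**Commissions.** At rate $b\ge0$, buying one unit of value of an asset costs $1+b$, and selling is free. Separate rates for buying and selling reduce to this case, with $1+b=(1+b_{\rm buy})/(1-b_{\rm sell})$. Holdings $x\in\mathbb R^d_{\ge0}$ can be exchanged for holdings $h$ exactly when
$$\langle\mathbf 1,h-x\rangle+b\langle\mathbf 1,(h-x)_+\rangle\le0 .$$
The left side equals $\max_{z\in Z_b}\langle z,h-x\rangle$, where $Z_b:=[1,1+b]^d$. So the wealth left after rebalancing $x$ to proportions $q\in\Delta_d$ is
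$$G_b(x,q):=\min_{z\in Z_b}\frac{\langle z,x\rangle}{\langle z,q\rangle}\ \in\ \Big[\frac{\|x\|_1}{1+b},\ \|x\|_1\Big].\tag{1}$$
This is monotone and homogeneous in $x$, and non-increasing in $b$.

The learner always pays rate $c$. It chooses $p_{t+1}$ after seeing $r_t$, and its wealth is $W_t:=\prod_{s\le t}G_c(p_sr_s,p_{s+1})$. A CRP $u$ paying rate $b$ grows by the factor $\Gamma_b(u,r):=G_b(ur,u)$. We define
$$\mathrm{Reg}^b_T(u):=\sum_{t=1}^T\ln\Gamma_b(u,r_t)-\ln W_T .$$
The case $b=c$ is the problem of [1]. The regret does not change when an $r_t$ is rescaled. By (1), every positive vector $y$ with $\max_iy_i\le(1+b)\min_iy_i$ satisfies
$$\langle uy,r\rangle\ge\Gamma_b(u,r)\,\langle u,y\rangle.\tag{2}$$

**Lemma 1.** *If $\langle u,r\rangle>0$, there is $\tau\in[0,1]$ such that, for all $b\ge c$,*
$$\frac{(b-c)\tau}{(1+b)^2}\le\ln\Gamma_c(u,r)-\ln\Gamma_b(u,r)\le(b-c)\tau .$$

The number $\tau$ is the turnover of the CRP. In particular,
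$$\mathrm{Reg}_T^b(u)\le\mathrm{Reg}^c_T(u)\le\mathrm{Reg}_T^b(u)+(b-c)T.\tag{3}$$

**Base algorithms.** A *base algorithm with regret $R\ge0$* is a deterministic algorithm whose outputs $w_t\in\Delta_d$ satisfy $\sum_t(\ln\langle u,r_t\rangle-\ln\langle w_t,r_t\rangle)\le R$ for every $u\in\Delta_d$ and every sequence of at most $T$ return vectors. By [11, Theorem 1.1], there is one with $R=O(d\ln(dT))$ and per-round time and space $\mathrm{poly}(d)$. As in [11, 16], Section 4 counts real numbers and operations on them.

**Bounded memory.** Section 5 counts bits. An *$S$-bit learner* keeps a state $v_t\in\{0,1\}^S$, updates it by $v_t=U_t(v_{t-1},r_t)$, and plays $p_{t+1}=P_t(v_t)$. The maps $U_t$ and $P_t$ are arbitrary. They may depend on $d,T,c$ and on a random seed, which is not charged to the memory. The portfolio must be a function of the state, since otherwise the learner could store the history in the digits of its holdings.

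## 3 Background, Challenges, and Solution Sketch

### 3.1 Loss of Convexity

Take $d=2$ and $r=(1+c,1)$. Then $\Gamma_c(u,r)=(1+c)/(1+cu_2)$, so the loss $-\ln\Gamma_c(u,r)$ is strictly concave. Log-concave sampling, mirror descent and Newton steps all rely on convexity of the loss.

We keep one element of [16]: a meta-algorithm that aggregates base algorithms which are only sometimes awake [7]. In [16], waking is determined by time intervals. Here it will be determined by prices.

### 3.2 Shadow Prices

Let $z_t$ attain the minimum in (1) for the learner's trade in round $t$. Valued at the prices $z_t$, that trade is free. The learner therefore behaves like an investor in a commission-free market with returns $z_{t+1}r_{t+1}/z_t$. Such *shadow prices* are classical in mathematical finance [12, 3].

We would like to run base algorithms in this market, but the definition is circular. The prices depend on the trade, and the trade depends on the prices in two ways.

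First, the base algorithms learn from $z_t$. We remove this dependence by using separate pools in odd and even rounds, a device from prediction with delays [21].

Second, the desired portfolio is itself a function of $z_t$. Finding consistent prices is then a fixed-point problem. We show that a distribution over prices that is consistent on average suffices, and such a distribution can be computed efficiently.

### 3.3 Removing the Denominator

At prices $z$, the CRP $u$ holds the value fractions $uz/\langle u,z\rangle$. The denominator makes this non-linear in $u$.

We express these fractions by rejection sampling. Draw a reference asset $i\sim u$. Then draw assets $l\sim u$ repeatedly, accepting each with probability $z_l/((1+c)z_i)$. Once the reference and the rejected draws are fixed, the probability of accepting a given asset is linear in $u$, and one base algorithm can compete with it.

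We stop after $n$ rejections. Simply discarding the remaining probability would cause an error in every round, and hence linear regret. Instead, we output the reference asset $i$. With this choice, the law of the output is an exact gradient with respect to $\ln z$, as for the functionally generated portfolios of [5]. The errors caused by moving prices then telescope to first order. A small position in the shadow-market CRP $u$ pays for the second-order terms. The error that remains is proportional to the comparator's own turnover, so a slightly higher commission absorbs it.

### 3.4 Why Memory Is Needed

The same denominator drives the lower bound. Suppose that $\langle u,z\rangle$ is an affine function of the sum of $k$ signs. Then $1/\langle u,z\rangle$ has correlation $\Omega(c)^k$ with their product, so a CRP can profit from a weak signal hidden in a parity. A learner with little memory cannot tell such a market from one in which no strategy profits.

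## 4 An Efficient Algorithm for Portfolio Selection with Commissions

### 4.1 Base Algorithms and Their Features

A *feature* is a map $f:Z_c\to[0,1]^d$. One may read $f_i(z)$ as the degree to which a base algorithm is awake on asset $i$ at prices $z$.

Fix $n\ge1$, and let
$$\theta:=2n(2c)^{n-1},\qquad \xi_i(z):=\mathbf 1-\frac{z}{(1+c)z_i}\in[0,2c]^d\quad(i\in[d]).$$
For $m\in\mathbb Z_{\ge0}^d$, write $|m|:=\sum_lm_l$ and $\xi^m:=\prod_l\xi_l^{m_l}$. The family $\mathcal F_n$ has two kinds of features:
$$
\begin{aligned}
f^{i,m}(z)&:=(2c)^{-|m|}\,\xi_i(z)^m\,\big(\mathbf 1-\xi_i(z)\big), && i\in[d],\ |m|<n,\\
f^{m}(z)&:=\Big(\frac{\theta+\xi_i(z)^m}{2\theta}\Big)_{i\in[d]}, && |m|=n.
\end{aligned}
$$
Since $(2c)^n\le c\theta$, all of them take values in $[0,1]^d$. Their number is
$$N=(n+1)\binom{d+n-1}{n}\le\min\big\{(n+1)d^n,\ (n+1)^d\big\}.\tag{4}$$

The next lemma is the main step. It bounds the log-growth of a CRP by a positive combination of commission-free log-returns, up to a term that telescopes.

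**Lemma 2.** *For every $u\in\Delta_d$, there are weights $\alpha_f\ge0$ with $\sum_{f\in\mathcal F_n}\alpha_f\le2$, and a function $\Psi:Z_c\to\mathbb R$ with $\max\Psi-\min\Psi\le1$, such that*
$$\ln\Gamma_{c_n}(u,r)+\Psi(z')-\Psi(z)\le\sum_{f\in\mathcal F_n}\alpha_f\ln\Big(1+\Big\langle uf(z),\frac{rz'}{z}-\mathbf 1\Big\rangle\Big)$$
*for all $z,z'\in Z_c$ and all return vectors $r$ with $\langle u,r\rangle>0$.*

### 4.2 The Meta-Algorithm

Shadow prices are computed with the following lemma. It is an instance of the accuracy certificates of [17]; see also [19, 22]. We include a proof for completeness.

**Lemma 3.** *Let $F:Z_c\to\mathbb R^d$ satisfy $\langle F(z),z\rangle=0$ and $\|F(z)\|_1\le10$ for all $z$. With $O(d^2\ln(dT))$ evaluations of $F$ and $\mathrm{poly}(d,\ln T)$ further operations, one can find a distribution $\nu$ on the evaluated points such that $\langle\mathbb E_{z\sim\nu}F(z),z'\rangle\le T^{-2}$ for all $z'\in Z_c$.*

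Below, $z_1,z_2,\dots$ are independent with $z_t\sim\nu_t$. They are never sampled. All expectations are finite sums, so the algorithm is deterministic.

---

**Algorithm 1.** Aggregation at shadow prices.

**Require:** a family $\mathcal F$ of $N$ features and a base algorithm.

Create an odd pool and an even pool. Each holds one instance of the base algorithm for each $f\in\mathcal F$, with weight $1/N$. Set $p_1=\mathbf 1/d$.

For $t=1,\dots,T$:

1. Observe $r_t$, rescale it so that $\langle p_t,r_t\rangle=1$, and set $x_t=p_tr_t$.

2. Read the outputs $w_t^f$ and weights $V_t^f$ of the pool with the parity of $t$, and define
$$H_t(z)=\frac1z\Big(\frac{\mathbf 1}{dT}+\sum_fV_t^f\,f(z)\,w_t^f\Big).$$

3. Obtain $\nu_t$ from Lemma 3, applied to $F_t(z)=\langle z,x_t\rangle H_t(z)-\langle z,H_t(z)\rangle x_t$.

4. Rebalance to $p_{t+1}=h_t/a_t$, where
$$h_t=\frac{\mathbb E[\langle z_t,x_t\rangle H_t(z_t)]}{\mathbb E\langle z_t,H_t(z_t)\rangle},\qquad a_t=\|h_t\|_1 .$$

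5. If $t\ge2$, then for each $f$, send the vector $\tilde r^f_{t-1}$ in (5) to the instance in the other pool, and multiply its weight by $\langle w^f_{t-1},\tilde r^f_{t-1}\rangle$.

---

The returns sent to the base algorithms are
$$\tilde r_t^f:=\mathbf 1+\mathbb E\big[f(z_t)(\rho_t-\mathbf 1)\big],\qquad \rho_t:=\kappa_t\frac{r_{t+1}z_{t+1}}{z_t},\qquad\kappa_t:=\frac{\langle z_t,x_t\rangle}{a_t\langle z_{t+1},x_{t+1}\rangle}.\tag{5}$$
Thus $\rho_t$ is the vector of shadow returns, measured relative to the learner's own return.

**Proposition 4.** *Algorithm 1 is well defined. For the rescaled returns, and a base algorithm with regret $R$:*

**I)** $\ln W_T\ge\sum_{t<T}\ln a_t-1-c$.

**II)** $\sum_{t<T}\ln\langle u,\tilde r_t^f\rangle\le2R+2\ln(2N)$ *for all $f\in\mathcal F$ and $u\in\Delta_d$.*

The base algorithm need not be stable. The cost of its movements is already reflected in the shadow prices.

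### 4.3 Final Algorithm and Guarantee

**Theorem 5.** *Run Algorithm 1 with $\mathcal F=\mathcal F_n$ and a base algorithm with regret $R$. For every sequence of returns and every $u\in\Delta_d$,*
$$\mathrm{Reg}_T^{c_n}(u)\le4R+4d\ln(n+1)+\ln d+5,\qquad c_n=c+7n(2c)^n .$$
*The algorithm keeps $2N$ base instances, with $N$ as in (4), and updates at most $N$ of them per round. Its additional per-round time and space are $N\cdot\mathrm{poly}(d,n,\ln T)$.*

**Corollary 6.** *There are deterministic algorithms with the following guarantees, for arbitrary returns and all $u\in\Delta_d$. All implied constants are absolute.*

**I)** *For any $\varepsilon\in(0,1]$: $\mathrm{Reg}_T^{(1+\varepsilon)c}(u)=O(d\ln(dT))$, with per-round time and space $d^{O(\ln(2/\varepsilon))}\,\mathrm{poly}(\ln T)$.*

**II)** *$\mathrm{Reg}_T^{c}(u)=O(d\ln(dT))$, with per-round time and space $\binom{d+\lceil\log_2T\rceil}{d}\,\mathrm{poly}(d,\ln T)$.*

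## 5 The Memory Needed for the Exact Commission

### 5.1 A Market That Hides a Parity

Fix positive integers $k,\ell,J$ with $k\ell\ge2J\log_2T$ and $d\ge k2^{\ell+1}$. Choose $e_1,\dots,e_T\in(\mathbb F_2^\ell)^k$ such that any at most $2J$ of them are linearly independent. This can be done greedily, because each new vector must avoid at most $T^{2J-1}<2^{k\ell}$ sums of earlier ones. Set $e_{T+1}=0$, and write $e_{t,j}\in\mathbb F_2^\ell$ for the $j$-th block of $e_t$.

For each $j\in[k]$ and $a\in\mathbb F_2^\ell$ there are two assets, $(j,a,1)$ and $(j,a,2)$. Any remaining assets are copies of the first one. Let $\omega_{t,j}$, for $0\le t\le T$ and $j\in[k]$, be independent uniform signs. Define
$$\sigma_{t,j,a}:=\omega_{t,j}(-1)^{\langle a,e_{t+1,j}\rangle},\qquad g_{t,(j,a,1)}:=2\sigma_{t,j,a},\qquad g_{t,(j,a,2)}:=-\sigma_{t,j,a}.$$
In this section, $z_t\in Z_c$ is the vector equal to $1$ where $g_t>0$ and to $1+c$ where $g_t<0$.

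Given a bias $\eta\in(0,1]$ and labels $\lambda\in\{\pm1\}^T$, the returns are
$$r_t:=\frac{z_{t-1}+cg_t+\delta y_t\mathbf 1}{z_t},\qquad y_t:=\lambda_t\prod_{j=1}^k(-\omega_{t-1,j}),\qquad\delta:=\frac\eta2\Big(\frac c{18}\Big)^k.\tag{6}$$

The labels are independent of $\omega$, and we consider two laws for them:

- Under the *null law* $\mathbb P_0$, they are uniform.
- Under the *planted law* $\mathbb P_1$, a secret $s\in(\mathbb F_2^\ell)^k$ is drawn uniformly. Given $s$, the labels are independent with means $\eta\chi_t$, where $\chi_t:=(-1)^{\langle s,e_t\rangle}$.

Let $u^s$ put weight $1/(3k)$ on $(j,s_j,1)$ and $2/(3k)$ on $(j,s_j,2)$, for each $j$.

**Lemma 7.** *The returns (6) lie in $[1-4c,1+4c]^d$. Moreover:*

**I)** *Every learner satisfies $\mathbb E_0\ln W_T\le c$.*

**II)** $\mathbb E_1\sum_{t=1}^T\ln\Gamma_c(u^s,r_t)\ge T\delta^2-c$.

### 5.2 Small Memory Cannot Detect the Secret

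Say that $F:\{\pm1\}^T\to[-1,1]$ has *width $K$* if, for every $\tau\in[T]$, it depends on $(\lambda_1,\dots,\lambda_{\tau-1})$ only through a function of these labels that takes at most $K$ values.

**Lemma 8.** *Let $S\ge1$. If $F$ has width $2^{S+1}$, then $|\mathbb E_1F-\mathbb E_0F|\le2T(\eta^2S)^{J/2}$.*

The proof combines the decomposition of Forbes and Kelley [6] with hypercontractivity. Memory lower bounds for learning parities originate with Raz [20]. For noisy parities, a bound growing as $1/\eta$ is due to [8], and the optimal $1/\eta^2$ dependence was obtained recently in [24, 25]. We need indistinguishability at short horizons, for which a direct argument suffices.

### 5.3 The Memory Threshold

**Theorem 9.** *For every $c\in(0,1/10]$ and $\gamma\in(0,1)$, there is a constant $C$ with the following property. Let $d\ge C\ln T$ and $S\ge1$. For every $S$-bit learner, there are a fixed sequence of returns in $[1-4c,1+4c]^d$ and a $u\in\Delta_d$ such that*
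$$\mathbb E\,\mathrm{Reg}^c_T(u)\ge\Big(\frac c{36}\Big)^2\,\frac{T^{1-\gamma}}{S}-3 .$$

Together with (3) at $\varepsilon=1/T$, this also rules out logarithmic regret against the rate $(1+\varepsilon)c$ with $\mathrm{poly}(d,\ln T,\ln(1/\varepsilon))$ bits.

Let $\mathcal R(d,T,S)$ be the infimum, over $S$-bit learners, of the supremum of $\mathbb E\,\mathrm{Reg}_T^c(u)$ over $u\in\Delta_d$ and return sequences in $[1/2,2]^d$.

**Theorem 10.** *Fix $c\in(0,1/10]$ and $\beta\in(0,1)$. Let $S=\lceil T^\beta\rceil$, $d=d(T)$, and $T\to\infty$.*

**I)** *If $d=o(\ln T)$, then $\mathcal R(d,T,S)=O(d\ln T)$. In fact, $T^{o(1)}$ bits suffice.*

**II)** *If $d/\ln T\to\infty$ and $d=T^{o(1)}$, then $\mathcal R(d,T,S)=T^{1-\beta+o(1)}$.*

Without commissions there is no such threshold: $O(d^2\ln T)$ bits give regret $O(d\ln T)$ on these markets for every $d$ (Lemma 11).

## References

[1] A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.

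[2] T. Cover. Universal portfolios. *Mathematical Finance*, 1991.

[3] J. Cvitanić and I. Karatzas. Hedging and portfolio optimization under transaction costs: a martingale approach. *Mathematical Finance*, 1996.

[4] P. Das, N. Johnson and A. Banerjee. Online lazy updates for portfolio selection with transaction costs. *AAAI*, 2013.

[5] R. Fernholz. *Stochastic Portfolio Theory*. Springer, 2002.

[6] M. Forbes and Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. *FOCS*, 2018.

[7] Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

[8] S. Garg, P. Kothari, P. Liu and R. Raz. Memory-sample lower bounds for learning parity with noise. *RANDOM*, 2021.

[9] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[10] R. Jézéquel, D. Ostrovskii and P. Gaillard. Efficient and near-optimal online portfolio selection. arXiv:2209.13932.

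[11] V. Jouanne, M. L. Santoni and M. L. Scullin. Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$. arXiv:2612.38058.

[12] E. Jouini and H. Kallal. Martingales and arbitrage in securities markets with transaction costs. *Journal of Economic Theory*, 1995.

[13] A. Kalai and S. Vempala. Efficient algorithms for universal portfolios. *JMLR*, 2002.

[14] B. Li and S. Hoi. Online portfolio selection: a survey. arXiv:1212.2129.

[15] H. Luo, C.-Y. Wei and K. Zheng. Efficient online portfolio with logarithmic regret. *NeurIPS*, 2018.

[16] Z. Mhammedi and A. Rakhlin. Damped online Newton step for portfolio selection. arXiv:2202.07574.

[17] A. Nemirovski, S. Onn and U. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 2010.

[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

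[19] C. Papadimitriou and T. Roughgarden. Computing correlated equilibria in multi-player games. *Journal of the ACM*, 2008.

[20] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

[21] M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002.

[22] B. H. Zhang et al. Expected variational inequalities. *ICML*, 2025.

[23] J. Zimmert, N. Agarwal and S. Kale. Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states. *COLT*, 2022.

[24] An optimal memory lower bound for learning parity with noise. arXiv:2612.49123.

[25] Sample–memory tradeoffs for one-pass learning with noisy labels. arXiv:2612.50783.

## A Technical Lemmas

**Proof of Lemma 1.** Rescale $r$ so that $\langle u,r\rangle=1$. The number $a=\Gamma_b(u,r)$ meets the budget constraint with equality, that is, $a+b\langle u,(a\mathbf 1-r)_+\rangle=1$. Hence $B_b:=1/\Gamma_b(u,r)$ satisfies
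$$B_b=1+b\,\psi(B_b),\qquad\text{where }\psi(B):=\langle u,(\mathbf 1-Br)_+\rangle .$$
On $[0,\infty)$, the function $\psi$ is non-increasing and $1$-Lipschitz, with values in $[0,1]$. Put $\tau:=\psi(B_c)$. Then
$$B_b-B_c=(b-c)\tau-b\big(\psi(B_c)-\psi(B_b)\big),$$
and $0\le\psi(B_c)-\psi(B_b)\le B_b-B_c$. Therefore
$$\frac{(b-c)\tau}{1+b}\le B_b-B_c\le(b-c)\tau .$$
Since $1\le B_c\le B_b\le1+b$, the mean value theorem for the logarithm gives the claim. ∎

**Proof of Lemma 3.** Let $\epsilon=1/(2T^2)$. Run the ellipsoid method, starting from the ball circumscribed about $Z_c$. If the current center is outside $Z_c$, cut with a violated facet direction. If the center $z^j$ is in $Z_c$, keep the half-space $\{z':\langle F(z^j),z'\rangle\ge0\}$, whose boundary passes through $z^j$. If $F(z^j)=0$, return the point mass at $z^j$.

Suppose some $z^*\in Z_c$ satisfies $\langle F(z^j),z^*\rangle>\epsilon$ for all evaluated points $z^j$. For $z\in Z_c$ we have $|\langle F(z^j),z-z^*\rangle|\le10c\le1$. So no point of $z^*+\epsilon(Z_c-z^*)$ has been cut off. This set has volume $\epsilon^d\,\mathrm{vol}(Z_c)$. The initial ball has volume at most $d^{d/2}\mathrm{vol}(Z_c)$, and each step multiplies the volume by at most $e^{-1/(2d+2)}$. Thus no such $z^*$ exists after $O(d^2\ln(dT))$ steps.

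By the minimax theorem, the minimum over distributions $\nu$ of
$$\max_{z'\in Z_c}\Big\langle\sum_j\nu_jF(z^j),z'\Big\rangle$$
is then at most $\epsilon$. This is an explicit bounded convex function on a simplex of dimension $O(d^2\ln(dT))$. A second run of the ellipsoid method minimizes it to within $\epsilon$. ∎

## B Proof of Lemma 2

Write $\Gamma_b=\Gamma_b(u,r)$, and set
$$\rho=\frac{rz'}z,\quad v=\ln\frac{z'}z,\quad A=\ln\frac{\langle u,z'\rangle}{\langle u,z\rangle},\quad q_i=\langle u,\xi_i(z)\rangle,\quad\mu=\sum_iu_iq_i^n .$$
Then $0\le\mu\le(2c)^n\le c\theta$. For $\pi\in\Delta_d$, let $\mathrm{Var}_\pi:=\min_{a\in\mathbb R}\sum_i\pi_i(v_i-a)^2$.

**Step 1: the weights.** Let $M(m):=|m|!\prod_lu_l^{m_l}/m_l!$. The multinomial theorem gives $\sum_{|m|=j}M(m)\xi^m=\langle u,\xi\rangle^j$. Give the two kinds of features the weights
$$\bar\alpha_{i,m}:=u_i(2c)^{|m|}M(m),\qquad\bar\alpha_m:=2\theta M(m).$$
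These do not depend on $z$, $z'$ or $r$. Their sum is at most $\frac1{1-2c}+2\theta\le2(1+\theta)$. Moreover,
$$\sum_{i,m}\bar\alpha_{i,m}\langle u,f^{i,m}(z)\rangle=\sum_iu_i(1-q_i)\sum_{j<n}q_i^j=1-\mu,\tag{7}$$
$$\sum_m\bar\alpha_mf_i^m(z)=\theta+q_i^n\quad\text{for all }i\in[d].\tag{8}$$

**Step 2: a lower bound for each feature.** Let $L_f:=\ln(1+\langle uf(z),\rho-\mathbf 1\rangle)$ and $s_f:=\langle u,f(z)\rangle\in[0,1]$. By concavity of the logarithm,
$$L_f\ge s_f\ln\frac{\langle uf(z),\rho\rangle}{s_f},$$
where both sides are read as zero if $s_f=0$.

For a feature of the first kind, $f(z)$ is a multiple of $z$. The ratio above is then $\langle uz',r\rangle/\langle u,z\rangle$, and (2) gives
$$L_f\ge s_f(\ln\Gamma_c+A).\tag{9}$$

For a feature of the second kind, the coordinates of $f(z)$ are within a factor $1+c$ of each other. Hence, for $x\in[0,1]$, those of $f(z)e^{xv}$ are within a factor $(1+c)^3\le1+4c$. Let $\pi:=uf(z)/s_f$. By (2),
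$$\langle\pi,\rho\rangle\ge\Gamma_{4c}\langle\pi,e^v\rangle .$$
By Taylor's theorem, $\ln\langle\pi,e^v\rangle=\langle\pi,v\rangle+\frac12\mathrm{Var}_{\pi'}$ for a distribution $\pi'\propto uf(z)e^{xv}$ with $x\in[0,1]$. We have $\pi'\ge u/(1+4c)$, so $\frac12\mathrm{Var}_{\pi'}\ge\frac13\mathrm{Var}_u$. Thus
$$L_f\ge s_f\big(\ln\Gamma_{4c}+\tfrac13\mathrm{Var}_u\big)+\langle uf(z),v\rangle.\tag{10}$$

Combining (7)–(10), we get
$$\sum_f\bar\alpha_fL_f\ge(1-\mu)\ln\Gamma_c+(\theta+\mu)\ln\Gamma_{4c}+D,\tag{11}$$
where
$$D:=(1-\mu)A+\sum_iu_i(\theta+q_i^n)v_i+\frac\theta3\mathrm{Var}_u .$$

**Step 3: the potential.** For $|y|\le\ln(1+c)$, define
$$\varphi(y):=\int_0^y\Big(1-\frac{e^{-x}}{1+c}\Big)^ndx .$$
The quantity in parentheses lies in $[0,2c]$. Hence $0\le\varphi'\le(2c)^n$ and $\varphi''\le n(2c)^{n-1}=\theta/2$. Let
$$\bar\Psi(z):=\ln\langle u,z\rangle+\theta\langle u,\ln z\rangle+\sum_iu_i\,\varphi\Big(\ln\frac{z_i}{\langle u,z\rangle}\Big).$$
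Its oscillation on $Z_c$ is at most $c+c\theta+2c(2c)^n\le1+\theta$.

When $z$ is replaced by $z'$, the argument of the $i$-th copy of $\varphi$ changes by $v_i-A$. The derivative of $\varphi$ at the starting point is $q_i^n$. Therefore
$$\bar\Psi(z')-\bar\Psi(z)\le A+\theta\langle u,v\rangle+\sum_iu_iq_i^n(v_i-A)+\frac\theta4\sum_iu_i(v_i-A)^2 .\tag{12}$$

By the mean value theorem, $A=\langle\pi,v\rangle$ for a distribution $\pi\propto uze^{xv}$ with $x\in[0,1]$. Since $ze^{xv}\in Z_c$, we have $|\pi_i-u_i|\le cu_i$. The Cauchy–Schwarz inequality gives
$$|A-\langle u,v\rangle|=\Big|\sum_i(\pi_i-u_i)(v_i-\langle u,v\rangle)\Big|\le c\sqrt{\mathrm{Var}_u}.$$
So the last term of (12) is at most $\frac\theta4(1+c^2)\mathrm{Var}_u\le\frac\theta3\mathrm{Var}_u$, and
$$\bar\Psi(z')-\bar\Psi(z)\le D.\tag{13}$$

**Step 4: the commission.** Set $\alpha:=\bar\alpha/(1+\theta)$ and $\Psi:=\bar\Psi/(1+\theta)$. These satisfy the bounds in the statement. Let
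$$\vartheta:=\frac{\theta+\mu}{1+\theta}\le\min\{1,\ 1.1\,\theta\}.$$
By (11) and (13), it remains to show that
$$\vartheta\,(\ln\Gamma_c-\ln\Gamma_{4c})\le\ln\Gamma_c-\ln\Gamma_{c_n}.$$
If $c_n\ge4c$, this follows from $\vartheta\le1$ and monotonicity. Otherwise, apply Lemma 1, noting that $c_n-c=7c\theta$. The left side is at most $3.3\,c\theta\tau$. The right side is at least $7c\theta\tau/1.4^2\ge3.5\,c\theta\tau$. ∎

## C Proof of Theorem 5 (Regret of the Final Algorithm)

**Proof of Proposition 4.** All coordinates of $H_t(z)$ are positive. Hence so are those of every $p_t$, and the rescaling in Step 1 of the algorithm is possible. The vector $\tilde r_t^f=\mathbb E[\mathbf 1-f(z_t)+f(z_t)\rho_t]$ is non-negative, and it is positive wherever $r_{t+1}$ is. So it is a valid return vector.

Let $Q_t:=\mathbb E\langle z_t,H_t(z_t)\rangle\ge1/T$. Step 4 says that $\mathbb E[\langle z_t,x_t\rangle H_t(z_t)]=Q_ta_tp_{t+1}$. Since $z_t$ and $z_{t+1}$ are independent,
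$$\mathbb E\langle z_tH_t(z_t),\rho_t\rangle=Q_t\,\mathbb E\,\frac{\langle p_{t+1},r_{t+1}z_{t+1}\rangle}{\langle z_{t+1},x_{t+1}\rangle}=Q_t .$$
Equivalently, $\mathbb E\langle z_tH_t(z_t),\rho_t-\mathbf 1\rangle=0$. Substituting the definition of $H_t$ gives
$$\sum_fV_t^f\big(\langle w_t^f,\tilde r_t^f\rangle-1\big)=\frac1{dT}\,\mathbb E\langle\mathbf 1,\mathbf 1-\rho_t\rangle\le\frac1T.\tag{14}$$
The left side is the change in the total weight of a pool at an update. Each pool is updated at most $T/2$ times, so its total weight never exceeds $2$. It follows that $\|H_t(z)\|_1\le\langle z,H_t(z)\rangle\le5/2$, and so $\|F_t(z)\|_1\le10$. Also $\langle F_t(z),z\rangle=0$. Thus Lemma 3 applies in every round.

For I), divide the guarantee of Lemma 3 by $Q_t$. For all $z'\in Z_c$, this gives
$$\langle z',h_t\rangle\le\langle z',x_t\rangle+\frac1T\le\Big(1+\frac1T\Big)\langle z',x_t\rangle .$$
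Hence $G_c(x_t,p_{t+1})\ge a_t/(1+1/T)$. Use this for $t<T$, and use $G_c(x_T,p_{T+1})\ge1/(1+c)$ in the last round.

For II), fix $f$ and a pool. The final weight of the instance is $N^{-1}\prod_t\langle w_t^f,\tilde r_t^f\rangle\le2$, where $t<T$ ranges over the rounds of that parity. By the base regret bound, the sum of $\ln\langle u,\tilde r_t^f\rangle$ over these rounds is at most $R+\ln(2N)$. Adding the two pools completes the proof. ∎

**Proof of Theorem 5.** We work with the rescaled returns. We may assume that $\langle u,r_t\rangle>0$ for all $t$, since otherwise the regret is $-\infty$.

For $t<T$, apply Lemma 2 with $z=z_t$, $z'=z_{t+1}$ and $r=\kappa_tr_{t+1}$. Take expectations, and use the homogeneity of $\Gamma$ and Jensen's inequality:
$$\ln\Gamma_{c_n}(u,r_{t+1})+\mathbb E\ln\kappa_t+\mathbb E\Psi(z_{t+1})-\mathbb E\Psi(z_t)\le\sum_f\alpha_f\ln\langle u,\tilde r_t^f\rangle .$$
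Now sum over $t<T$. The terms in $\Psi$ telescope to at least $-1$. The terms $\ln\langle z_t,x_t\rangle\in[0,c]$ in $\ln\kappa_t$ also telescope, so
$$\sum_{t<T}\mathbb E\ln\kappa_t\ge-\sum_{t<T}\ln a_t-c .$$
By Proposition 4(II),
$$\sum_{t=2}^T\ln\Gamma_{c_n}(u,r_t)-\sum_{t<T}\ln a_t\le4R+4\ln(2N)+1+c .$$
In the first round, $\Gamma_{c_n}(u,r_1)\le\langle u,r_1\rangle\le d$. Proposition 4(I) now gives
$$\mathrm{Reg}^{c_n}_T(u)\le4R+4\ln(2N)+\ln d+2+2c .$$
The stated bound follows from (4) and $4\ln2+2+2c\le5$.

A feature can be evaluated in $\mathrm{poly}(d,n)$ operations, and each $\nu_t$ has $O(d^2\ln(dT))$ support points. Besides the pools, only quantities from the last two rounds are stored. This gives the bounds on time and space. ∎

**Proof of Corollary 6.** Use the base algorithm of [11]. Since $2c\le1/5$, we have $n(2c)^{n-1}\le2^{1-n}$, and so $c_n-c\le28c\,2^{-n}$.

For II), take $n=\lceil\log_2T\rceil$. Then $(c_n-c)T\le3$, and the claim follows from Theorem 5, (3) and (4).

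For I), take $n$ to be the smaller of $\lceil\log_2(28/\varepsilon)\rceil$ and $\lceil\log_2T\rceil$. In the first case $c_n\le(1+\varepsilon)c$. In the second case the regret bound of II) applies. In both cases the claim follows from monotonicity in the comparator's rate and $N\le(n+1)d^n$. ∎

## D Proof of Theorem 9 (Memory Lower Bound)

**Proof of Lemma 7.** We have $\delta\le c/36$. Each coordinate of $r_t$ lies between $(1-2c-\delta)/(1+c)\ge1-4c$ and $1+3c+\delta\le1+4c$.

For I), let $Y_t:=W_t\langle z_t,p_{t+1}\rangle$, with $W_0=1$. By (1) and (6),
$$Y_t\le W_{t-1}\langle z_t,p_tr_t\rangle=Y_{t-1}+W_{t-1}\langle p_t,cg_t+\delta y_t\mathbf 1\rangle .$$
Condition on the learner's seed and on all signs and labels with time index below $t$. This fixes $W_{t-1}$ and $p_t$. Under $\mathbb P_0$, both $g_t$ and $y_t$ have conditional mean zero. Hence $\mathbb E_0W_T\le\mathbb E_0Y_T\le\mathbb E_0Y_0\le1+c$, and Jensen's inequality gives I).

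For II), fix $s$ and write $u=u^s$. By construction, $\langle u,g_t\rangle=0$ and
$$\zeta_t:=\langle u,z_t\rangle=1+\frac c2+\frac c{6k}\sum_{j=1}^k\sigma_{t,j,s_j}\ \in\ \Big[1+\frac c3,\ 1+\frac{2c}3\Big].$$
Let
$$\Gamma^*:=\frac{\langle uz_t,r_t\rangle}{\zeta_t}=\frac{\zeta_{t-1}+\delta y_t}{\zeta_t},$$
so that $|\Gamma^*-1|\le c/3+\delta\le c/2$. For an asset $l$ there are two cases:

- If $g_{t,l}>0$, then $z_{t,l}=1$ and $r_{t,l}\ge1+c-\delta\ge\Gamma^*$.
- If $g_{t,l}<0$, then $z_{t,l}=1+c$ and $r_{t,l}\le(1+\delta)/(1+c)\le1-c/2\le\Gamma^*$.

Thus $z_t$ minimizes $\langle uz,r_t-\Gamma^*\mathbf 1\rangle$ over $z\in Z_c$, and the minimum is zero. This means that $\Gamma_c(u,r_t)=\Gamma^*$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$\sum_{t=1}^T\ln\Gamma_c(u,r_t)=\ln\frac{\zeta_0}{\zeta_T}+\sum_{t=1}^T\ln\Big(1+\frac{\delta y_t}{\zeta_{t-1}}\Big)\ge-c+\sum_{t=1}^T\Big(\frac{\delta y_t}{\zeta_{t-1}}-\delta^2\Big).\tag{15}$$

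Given $s$, the signs $\sigma_j:=\sigma_{t-1,j,s_j}$ are independent and uniform, and $\mathbb E_1[y_t\mid s,\omega]=\eta\prod_j(-\sigma_j)$. Put $A=1+c/2$ and $B=c/(6k)$. From $1/\zeta=\int_0^\infty e^{-\zeta x}dx$, we obtain
$$\mathbb E_1\frac{y_t}{\zeta_{t-1}}=\eta\int_0^\infty e^{-Ax}\sinh(Bx)^k\,dx\ge\eta\,\frac{k!\,B^k}{A^{k+1}}\ge\eta\Big(\frac c{6eA^2}\Big)^k\ge2\delta .$$
Here we used $\sinh x\ge x$, $k!\ge(k/e)^k$ and $6eA^2\le18$. Taking expectations in (15) proves II). ∎

**Proof of Lemma 8.** By the choice of $(e_t)$, the signs $(\chi_t)$ are $2J$-wise independent and uniform. Write $\chi_I=\prod_{t\in I}\chi_t$, and define $\lambda_I$ likewise. Given $s$, the density of $\lambda$ with respect to $\mathbb P_0$ is
$$\prod_{t=1}^T(1+\eta\chi_t\lambda_t)=\sum_{I\subseteq[T]}\eta^{|I|}\chi_I\lambda_I .$$
Terms with $1\le|I|\le J$ vanish on averaging over $s$. As in [6], group the terms with $|I|>J$ according to the $(J+1)$-st smallest element $\tau$ of $I$. The sum of one group is
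$$X_\tau:=\eta^{J+1}\Big(\sum_{I\subseteq[\tau-1],\,|I|=J}\chi_I\lambda_I\Big)\,\chi_\tau\lambda_\tau\prod_{t>\tau}(1+\eta\chi_t\lambda_t).$$
Thus $\mathbb E_1F-\mathbb E_0F=\sum_\tau\mathbb E_s\mathbb E_0[FX_\tau]$.

Fix $\tau$, and let $q=S+1$. By the width assumption,
$$F=\sum_v\phi_v(\lambda_{<\tau})\,F_v(\lambda_{\ge\tau}),$$
where $|F_v|\le1$ and the $\phi_v$ are the indicators of a partition into at most $2^q$ parts. Let $\phi_v^{=J}$ be the degree-$J$ part of the Fourier expansion of $\phi_v$. The product over $t>\tau$ in $X_\tau$ is a probability density, so
$$|\mathbb E_0[FX_\tau]|\le\eta^{J+1}\sum_v|\phi_v^{=J}(\chi)| .$$
The square of $\phi_v^{=J}$ has degree at most $2J$. Hence $\mathbb E_s|\phi_v^{=J}(\chi)|\le\|\phi_v^{=J}\|_2$, where norms are taken under the uniform law.

The hypercontractive inequality [18, Theorem 9.21] states that $\|g\|_q\le(q-1)^{J/2}\|g\|_2$ for $q\ge2$ and every $g$ of degree at most $J$. With Hölder's inequality, it gives
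$$\|\phi_v^{=J}\|_2^2=\mathbb E_0[\phi_v\phi_v^{=J}]\le(\mathbb E_0\phi_v)^{1-1/q}\,S^{J/2}\,\|\phi_v^{=J}\|_2 .$$
Finally, $\sum_v(\mathbb E_0\phi_v)^{1-1/q}\le(2^q)^{1/q}=2$. So each $\tau$ contributes at most $2\eta^{J+1}S^{J/2}$, and the lemma follows by summing over $\tau$. ∎

**Proof of Theorem 9.** Choose
$$J=\Big\lceil\frac8\gamma\Big\rceil,\quad k=\Big\lceil\frac{\gamma\ln T}{4\ln(18/c)}\Big\rceil,\quad\ell=\Big\lceil\frac{8J}\gamma\log_2\frac{18}c\Big\rceil,\quad\eta^2=\frac{T^{-4/J}}S .$$
Then $k\ell\ge2J\log_2T$. Also $k2^{\ell+1}\le C\ln T$ for a constant $C=C(c,\gamma)$, so the market of §5.1 exists.

Fix $\omega$ and the learner's seed. Then $r_t$ is a function of $\lambda_t$ alone. The quantity $\ln G_c(p_tr_t,p_{t+1})$ lies in $[-1,1]$ and is determined by $(v_{t-1},\lambda_t)$. As a function of $\lambda$, it has width $2^{S+1}$: for $\tau\le t$ use the state $v_{\tau-1}$, and for $\tau>t$ use the pair $(v_{t-1},\lambda_t)$.

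By Lemma 8, its expectations under the two laws differ by at most $2/T$. Sum over $t$, average over $\omega$ and the seed, and use Lemma 7(I). This gives $\mathbb E_1\ln W_T\le c+2$. By Lemma 7(II),
$$\mathbb E_1\mathrm{Reg}_T^c(u^s)\ge T\delta^2-3=\frac{T^{1-4/J}}{4S}\Big(\frac c{18}\Big)^{2k}-3\ge\Big(\frac c{36}\Big)^2\frac{T^{1-\gamma}}S-3 .$$
The triple $(s,\omega,\lambda)$ is independent of the seed. So some fixed value of it gives at least this expected regret. ∎

## E Proof of Theorem 10 (Memory Threshold)

We first need a base algorithm whose memory is counted in bits.

**Lemma 11.** *For returns in $[1/8,8]^d$, there is a base algorithm with regret $O(d\ln T)$ and $O(d^2\ln T)$ bits of memory.*

**Proof.** After playing $w_t$, let $b_t:=r_t/\langle w_t,r_t\rangle-\mathbf 1\in(-1,63]^d$. Let $\hat b_t$ be $b_t$ with each coordinate rounded to a nearest multiple of $1/T$.

Define $\phi(x):=x^2/128-x$. On $(-1,63]$ we have $\ln(1+x)\le-\phi(x)$. On $[-1,63]$ we have $|\phi'|\le2$ and $\phi''=1/64$, so $\phi$ is $1/256$-exp-concave.

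Choose $w_t$ by continuous exponential weights on $\Delta_d$, with the losses $u\mapsto\phi(\langle\hat b_t,u\rangle)$. For $\alpha$-exp-concave losses, this deterministic algorithm has regret $O(\alpha^{-1}d\ln T)$ [9]. Since $\langle b_t,w_t\rangle=0$,
$$\sum_t\ln\frac{\langle u,r_t\rangle}{\langle w_t,r_t\rangle}\le\sum_t\big(\phi(\langle b_t,w_t\rangle)-\phi(\langle b_t,u\rangle)\big).$$
Replacing $b_t$ by $\hat b_t$ changes the right side by at most $4$, so it is $O(d\ln T)$.

The output depends only on the cumulative loss. That loss is determined by $\sum_t\hat b_t$ and $\sum_t\hat b_t\hat b_t^\top$, which take $O(d^2\ln T)$ bits to store exactly. ∎

We also use a simple observation. Suppose that a learner is run on returns $\hat r_t$ with $r_t\le\hat r_t\le(1+1/T)r_t$. By monotonicity and homogeneity of $G_c$, its regret on $(r_t)$ exceeds its regret on $(\hat r_t)$ by at most $1$.

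**Proof of Theorem 10(I).** Run Algorithm 1 with $n=\lceil\log_2T\rceil$ and the base algorithm of Lemma 11, with two changes.

First, round every updated weight up to a multiple of $1/(NT)$. This adds at most $1/T$ to the increase in (14). Each pool has at most $T/2$ updates, so its total weight is still at most $2$. Each weight is at least $N^{-1}\prod_t\langle w_t^f,\tilde r_t^f\rangle$. Hence Proposition 4 and Theorem 5 remain valid.

Second, before rescaling, replace $r_t$ by a vector $\hat r_t$ as above, chosen so that each coordinate of $p_t\hat r_t$ is an integer power of $1+1/T$. By Steps 2 and 4 of the algorithm, $p_{t,i}\ge1/(4dT)$. So $p_t\hat r_t$ can be stored in $O(d\ln(dT))$ bits.

The rescaled returns lie in $[1/6,6]^d$, and $a_t\in[1/(1+c),1+c]$. Since $6(1+c)^3\le8$, the vectors $\rho_t$ and $\tilde r_t^f$ lie in $[1/8,8]^d$, as Lemma 11 requires. By Theorem 5 and (3), the regret against rate $c$ is $O(d\ln T)$.

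After round $t$, store the two pools and $p_t\hat r_t$. The pool read in round $t$ is not modified until the end of round $t+1$. Therefore $\nu_t$, $a_t$ and $p_{t+1}$ can be recomputed from the stored state. This state has $N\cdot\mathrm{poly}(d,\ln T)$ bits. If $d=o(\ln T)$, then
$$\ln N\le\ln(n+1)+d\ln\frac{e(d+n)}d=o(\ln T),$$
so the state has $T^{o(1)}$ bits. ∎

**Proof of Theorem 10(II).** For each fixed $\gamma\in(0,1-\beta)$, Theorem 9 applies once $T$ is large. Hence $\mathcal R(d,T,S)\ge T^{1-\beta-o(1)}$.

For the upper bound, round the returns up to powers of $1+1/T$. A return vector then takes $O(d\ln T)$ bits, so $S$ bits can hold a block of $L=\Theta(S/(d\ln T))$ rounds. On each block, run a fresh copy of the algorithm of Corollary 6(II), recomputing its output from the stored returns.

At the end of a block, rebalance to $\mathbf 1/d$ instead of the algorithm's final portfolio. By (1), this costs at most $c$. A shorter last block is covered by padding it with the returns $\mathbf 1$, which cannot decrease the regret. The total regret is
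$$O\big((1+T/L)\,d\ln(dT)\big)=T^{1-\beta+o(1)} .\qquad∎$$
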